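# The memory cost of safety and optimality in learning-based control

Claude

*Autonomous unpublished manuscript*

**Abstract—** Lightweight safe learning algorithms have been observed to be more conservative than expensive ones. We show that, for memory, such a trade-off is unavoidable, and we locate it exactly. Consider tuning $d\ge2$ parameters to accuracy $\varepsilon$ under two or more unknown Lipschitz constraints. The safety and optimality guarantees of SafeOpt and CoLSafe require $\tilde\Theta(\varepsilon^{1-d})$ bits, whatever the algorithm, whereas $\Theta(\log(1/\varepsilon))$ bits suffice if experiments may be unsafe. Now demand optimality only on the set that is reachable when the Lipschitz constant is inflated by a factor $\kappa$. The requirement stays the same for every $\kappa<2$ and drops to $\Theta(\log(1/\varepsilon))$ at $\kappa=2$. For arbitrary finite parameter sets, it instead drops to $\Theta(\log^2(1/\varepsilon))$ at $\kappa=1+\sqrt2$ and to $\Theta(\log(1/\varepsilon))$ at $\kappa=3$.

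## I. Introduction

Tuning a controller on hardware is acceptable only if none of the trial controllers causes damage. Safe learning algorithms such as SafeOpt [1], [2] promise this with high probability. They also promise a nearly optimal result among all parameters that can be reached from a safe initial guess through a chain of safety certificates.

To bring these guarantees to embedded devices, Baumann et al. [3] replaced the Gaussian process in SafeOpt with the Nadaraya-Watson estimator. Their algorithm, CoLSafe, is much faster, but it still keeps a confidence interval for every parameter. On a grid that resolves $d$ parameters to accuracy $\varepsilon$, this is a table with on the order of $\varepsilon^{-d}$ entries. CoLSafe also certified a smaller safe set than SafeOpt in their simulations. This raises two questions about all algorithms. How small can a learner with these guarantees be? And does a small learner have to be conservative?

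In this paper, we answer both questions for memory. We prove that about $\varepsilon^{1-d}$ bits are necessary, even with randomization, exact measurements, and unlimited computation between experiments. We give an algorithm that matches this bound up to logarithmic factors. We then determine exactly how much conservativeness a learner must accept to do better.

The cost arises because different constraints can be certified by different experiments. A parameter may thus become usable only when two earlier results are known at the same time. We build circuits from this effect and show that a safe learner has to play a pebble game on them.

## II. Related work

SafeOpt was introduced in [1]. The reachability operator for several constraints is from [2] and is also used in [3]. Work on scalability includes restrictions to subspaces [4], safety mechanisms that rely only on a Lipschitz bound [5], and cheaper exploration schemes [3], [6]. We are not aware of earlier lower bounds on the memory that safety requires.

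Without safety constraints, little memory is needed. Finite bandits can be learned with a constant number of words [7], and Lipschitz bandits with logarithmically many bits [8]. Memory trade-offs are known when batches are limited [9], and in high-dimensional convex optimization when queries are limited [10]. Our polynomial bound persists even with exponentially many experiments.

Our proofs draw on several ideas from complexity theory. Pebbling lower bounds are due to [11], [12]. They were transferred to incremental and thrifty branching programs, which may only ask queries justified by the input, in [13]–[15]. Wehr's deterministic bound [15] is the closest precursor of our lower bound. There, the restriction on queries is an assumption, while here safety enforces it. Reading a pebbling off an execution after the fact follows [16], [17], and the circuit layout follows the idea of [18]. Our first algorithm combines reversible pebbling [19], the evaluation order of [20], and random walks [21]. The second combines recursion over separators [22], [23] with portals [24].

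## III. Problem setting

We adopt the setting of [3]. A policy has parameters $a\in\mathcal A\subseteq[0,1]^d$, where $\mathcal A$ may be finite or infinite. There is an unknown reward $f\colon\mathcal A\to\mathbb R$, and there are unknown constraint functions $g_i\colon\mathcal A\to\mathbb R^{m_i}$ with known thresholds $c_i>0$, for $i=1,\dots,q$. We call
$$s_i(a):=\|g_i(a)\|-c_i$$
the *margins*, where the norm is Euclidean. A parameter is *safe* if all its margins are nonnegative.

**Assumption 1.** The learner is given a nonempty set $S_0\subseteq\mathcal A$ of safe parameters, the *seeds*.

**Assumption 2.** An experiment at $a$ returns $f(a)$ and all $g_i(a)$ with additive, conditionally $\sigma^2$-sub-Gaussian noise.

**Assumption 3.** The functions $f$ and $g_i$ are $1$-Lipschitz and bounded in norm by a known $F>\max_ic_i$.

A general Lipschitz constant $L$ is covered by dividing all functions by $L$. Our accuracy $\varepsilon$ then equals $\bar\beta/L$ in the notation of [3]. For $\kappa\ge1$ and $\tau>0$, define
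$$R_{\kappa,\tau}(S):=S\cup\bigcap_{i=1}^q\{a\in\mathcal A\mid\exists w_i\in S\colon s_i(w_i)\ge\tau+\kappa\|a-w_i\|\}.\tag{1}$$
We call the $w_i$ *witnesses* of $a$ and set $\bar R_\kappa:=\bigcup_nR^n_{\kappa,2\varepsilon}(S_0)$. A learner is *$\kappa$-reliable* if, for every instance satisfying Assumptions 1–3, the following hold with probability at least $1-\delta$:

1. *Safety:* all experiments and the returned parameter $\hat a$ are safe.
2. *Optimality:* $f(\hat a)\ge\sup_{a\in\bar R_\kappa}f(a)-2\varepsilon$.

For $\kappa=1$, this is the guarantee of [3, Thm. 1]. A larger $\kappa$ allows the learner to be more conservative.

A learner keeps a state of $B$ bits between experiments and stops after at most $T$ experiments. Its next action is an arbitrary function of the state, the iteration number, and a random variable $\omega$ that is independent of the instance. Its next state is an arbitrary function of these and the new measurement. Both functions may depend on $\mathcal A$, $S_0$, and all known constants. The *footprint* of the learner is
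$$B+\log_2(T+1),$$
the size of its state plus that of an iteration counter. Let $M_\kappa(\mathcal A,\varepsilon)$ be the smallest footprint of a $\kappa$-reliable learner, in the worst case over $S_0$.

**Remark 1.** A lower bound $M$ on the footprint means that a learner with at most $M/2$ bits of state needs at least $2^{M/2}-1$ experiments.

All asymptotic statements are for $\varepsilon\to0$, with $d,q,m_i,c_i,F,\sigma,\kappa$, and $\delta\in(0,1/2]$ fixed.

## IV. Safe and optimal policy learning with bounded memory

We first reduce the problem to finitely many cells, then present two algorithms, and finally state the main result. Proofs are deferred to Sec. VII.

### A. Estimates and cells

**Lemma 1.** Let $\xi,\delta'\in(0,1/2)$. With $n=O(\xi^{-2}\log(1/\delta'))$ experiments at $a$ and $O(\log(n/\xi))$ bits, a learner can estimate $f(a)$ and all $s_i(a)$ to accuracy $\xi$, with conditional probability at least $1-\delta'$.

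Let $\eta:=\varepsilon/7$. Partition $[0,1]^d$ into $N=2^{Jd}$ dyadic *cells*, where $J$ is the smallest integer for which their diameter is at most $\eta$. In every cell that meets $\mathcal A$, fix a *representative* in $\mathcal A$, choosing a seed if the cell contains one. Let $\pi(a)$ be the representative of the cell of $a$.

We call $\mathcal A$ *fine* if it meets every cell. The whole cube is fine, as is every regular grid with small enough spacing. Let $\mathcal N_\kappa$ be the set of representatives generated from the seed representatives by iterating $R_{\kappa,\varepsilon}$, with $\pi(\mathcal A)$ in place of $\mathcal A$.

**Lemma 2.**

1. If $\kappa\le3$, then $\pi(\bar R_\kappa)\subseteq\mathcal N_\kappa$.
2. If $\mathcal A$ is fine, then $\pi(\bar R_2)\subseteq\mathcal N_3$.
3. If $\mathcal A$ is fine and either $q=1$ or all $g_i$ are $\frac12$-Lipschitz, then $\pi(\bar R_1)\subseteq\mathcal N_3$.

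### B. The algorithms

Both algorithms store a *best guess*, the parameter with the highest reward estimate so far. Each estimate uses Lemma 1, with $\delta'$ equal to $\delta/2$ divided by the maximum number of estimates.

A set $Z$ *$\theta$-certifies* $a$ if $a$ is a seed or if, for every $i$, some $z\in Z$ satisfies $s_i(z)\ge\theta+\|z-a\|$. The first algorithm remembers at most $P$ parameters. It forgets a parameter only if the remaining ones certify it, so every step can be undone.

**Algorithm 1** (capacity $P$). Set $m=qN^2+1$ and $\xi=\varepsilon/(3m)$. All estimates have accuracy $\xi$. For each $\theta\in\{3\xi,6\xi,\dots,3m\xi\}$, set $Z=\varnothing$ and repeat the following $\lceil2N(N+1)^{2P}/\delta\rceil$ times. Then return the best guess.

1. Draw a cell uniformly at random. If it has no representative, skip this repetition. Otherwise, let $a$ be its representative and $Y=Z\setminus\{a\}$.
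2. Estimate the margins on $Y$. Skip this repetition unless $|Y|<P$ and, according to the estimates, $Y$ $\theta$-certifies $a$.
3. If $a\in Z$, remove it. Otherwise, add it, estimate $f(a)$, and update the best guess.

**Lemma 3.** Let $\kappa=3$ and $P=2$, or let $\kappa\ge1+\sqrt2$ and $P=(q+1)(1+\log_2N)$. Algorithm 1 has footprint $O(P\log N)$. With probability at least $1-\delta$, it is safe and returns $\hat a$ with $f(\hat a)\ge\max_{\mathcal N_\kappa}f-\varepsilon$.

The second algorithm is not conservative at all. It stores lower bounds on the margins only on the boundaries of a few nested cubes. Let $\zeta$ be the largest power of two with $\zeta\le\varepsilon/(20\sqrt d\,J)$. The *portals* of a dyadic cube are the points of $\zeta\mathbb Z^d$ on its boundary. A portal $p$ has entries $\ell_i(p)$, which are $-\infty$ when allocated. To *offer* a number to an entry means to cap the number at $F$, round it down to a multiple of $\zeta$, and store it if it is nonnegative and exceeds the entry.

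**Algorithm 2.** Allocate the entries of the portals of $[0,1]^d$, call Close$([0,1]^d)$, and return the best guess. The procedure Close$(Q)$ has two cases.

1. *$Q$ is a cell.* Return unless $Q$ has a representative $a$ that is a seed or satisfies $\max_p(\ell_i(p)-\|p-a\|)\ge0$ for all $i$, where $p$ ranges over the portals of $Q$. Otherwise, obtain estimates $\hat f(a)$ and $\hat s_i(a)$ of accuracy $\zeta$ and update the best guess. Offer $\hat s_i(a)-\zeta-\|p-a\|$ to each such $\ell_i(p)$.
2. *$Q$ has $2^d$ children.* Allocate entries for the children's portals in the interior of $Q$. Repeat the following pass until it changes no entry at a portal of a child: for all $i$ and all portals $p,p'$ of children, offer $\ell_i(p')-\|p-p'\|$ to $\ell_i(p)$, and then call Close on every child. Finally, free the entries allocated in this call.

**Lemma 4.** Algorithm 2 has footprint $O(\varepsilon^{1-d}\log^d(1/\varepsilon))$ for $d\ge2$. With probability at least $1-\delta$, it is safe and returns $\hat a$ with $f(\hat a)\ge\max_{\mathcal N_1}f-\varepsilon$.

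Our main result is that these two algorithms are essentially optimal for every $\kappa$.

**Theorem 1.** *Let $d\ge2$ and $q\ge2$. Under Assumptions 1–3, the following hold.*

1. *Fine parameter sets: For every fine $\mathcal A$,*
$$M_\kappa(\mathcal A,\varepsilon)=\begin{cases}\tilde\Theta(\varepsilon^{1-d})&\text{if }1\le\kappa<2,\\ \Theta(\log(1/\varepsilon))&\text{if }\kappa\ge2.\end{cases}$$
2. *Arbitrary parameter sets: With the supremum over all $\mathcal A$, or over all finite $\mathcal A$,*
$$\sup_{\mathcal A}M_\kappa(\mathcal A,\varepsilon)=\begin{cases}\tilde\Theta(\varepsilon^{1-d})&\text{if }1\le\kappa<1+\sqrt2,\\ \Theta(\log^2(1/\varepsilon))&\text{if }1+\sqrt2\le\kappa<3,\\ \Theta(\log(1/\varepsilon))&\text{if }\kappa\ge3.\end{cases}$$

*Here, $\tilde\Theta(\varepsilon^{1-d})$ means $\Omega(\varepsilon^{1-d}/\log(1/\varepsilon))$ and $O(\varepsilon^{1-d}\log^d(1/\varepsilon))$. The polynomial lower bounds hold even with exact measurements, a known reward, and, for $d\ge3$, a single seed.*

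## V. Evaluation

We illustrate the result analytically, with an example and three comparisons.

Suppose that, on a line, we measure the margins $(3/2,1/6)$ at $-1$ and $(1/6,3/2)$ at $+1$. Together, the two measurements show that $[-1/2,1/2]$ is safe, although neither does so alone. The points $\pm0.7$ may both be unsafe. Thus, (1) can reach a safe island even in a continuous domain, and a learner on the island may be unable to certify the way back. For $\kappa\ge2$, by contrast, the segment from a new parameter to its nearest witness is always safe.

First, the cost is due to safety during exploration. If experiments may be unsafe, we can scan all representatives with accuracy $\varepsilon/2$. We keep the best one that is a seed or has estimated margins of at least $\varepsilon/2$. This returns a safe, $2\varepsilon$-optimal parameter for $\kappa=1$ with footprint $O(\log(1/\varepsilon))$.

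Second, the cost is due to the second constraint. For $q=1$ and fine $\mathcal A$, Lemmas 2 and 3 give the full guarantee with logarithmic footprint.

Third, the same holds for any $q$ on instances where the assumed Lipschitz bound is loose by a factor of two. By Theorem 1, no smaller factor suffices.

## VI. Conclusion

We have determined, up to logarithmic factors, the memory needed for the standard guarantees of safe learning with several constraints. No choice of estimator can bring it below roughly $\varepsilon^{1-d}$ bits. Conservativeness helps only beyond a sharp threshold, where it reduces the memory exponentially.

Our algorithms are designed to save memory, not experiments. Algorithm 1 with $P=2$ uses polynomially many experiments, and the other two variants use quasi-polynomially many. The best number of experiments at a given memory remains open, as do the logarithmic factors in the polynomial regime. Our notion of conservativeness concerns the reachable set. It does not quantify the effect of the wider confidence intervals observed in [3].

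## VII. Proofs

### A. Proof of Lemma 1

Let $\bar m=1+\sum_im_i$ and $\xi'=\xi/(2\sqrt{\bar m})$. Round every measured coordinate to a multiple of $\xi'$ and keep running sums. By the maximal inequality for sub-Gaussian martingales, all partial noise sums stay within $n\xi'$, except with probability $2\bar m\exp(-n\xi'^2/(2\sigma^2))$. This is at most $\delta'$ for the stated $n$.

On this event, every averaged coordinate has error at most $2\xi'$, so the reward and margins have error at most $\xi$. The sums are multiples of $\xi'$ of size at most $n(F+2\xi')$, and we let the registers saturate at that size. ∎

### B. Proof of Lemma 2

We use induction over the iterations of (1). Seeds are mapped to seeds. Let $a$ have witnesses $w_i$ at distances $r_i$.

For the first claim, $\kappa\le3$ gives
$$s_i(\pi(w_i))\ge2\varepsilon-\eta+\kappa\big(\|\pi(a)-\pi(w_i)\|-2\eta\big)\ge\varepsilon+\kappa\|\pi(a)-\pi(w_i)\|.$$

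For the other two, let $w$ be the nearest witness, and let $z$ represent a cell whose closure meets the segment from $w$ to $a$. Then $\|z-w_i\|\le2r_i+\eta$, and $\|z-w_1\|\le r_1+\eta$ if $q=1$. Under each hypothesis, it follows that $s_i(z)\ge2\varepsilon-\eta=\varepsilon+3\cdot2\eta$ for all $i$. These representatives contain a chain from $\pi(w)$ to $\pi(a)$ with steps of length at most $2\eta$. Hence, $\pi(w)\in\mathcal N_3$ implies $\pi(a)\in\mathcal N_3$. ∎

### C. Proof of Lemma 3

Here, "certifies" means "$\varepsilon$-certifies." Order $\mathcal N_\kappa$ so that seeds come first and every other point comes after its witnesses. The next lemma explains the constant $1+\sqrt2$.

**Lemma 5.** Let $\kappa\ge1+\sqrt2$. Every non-seed $a\in\mathcal N_\kappa$ has a set $W(a)$ of at most $q$ earlier points such that $W(a)$ certifies $a$ and $\{a\}$ certifies each point of $W(a)$. If $\kappa=3$, then $|W(a)|=1$.

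*Proof.* Let the witnesses $w_i$ have distances $r_i$ from $a$, and let $w$ be the nearest one, at distance $\rho$. Then
$$s_i(a)\ge\varepsilon+(\kappa-1)r_i\ge\varepsilon+(\kappa-1)\rho.\tag{2}$$
If $(\kappa-1)r_i\ge2\rho$, then $s_i(w)\ge\varepsilon+\rho$, so $w$ can replace $w_i$. Hence,
$$W(a):=\{w\}\cup\{w_i\mid(\kappa-1)r_i<2\rho\}$$
certifies $a$. It equals $\{w\}$ if $\kappa=3$. Its points are within distance $\max\{\rho,2\rho/(\kappa-1)\}$ of $a$. Since $(\kappa-1)^2\ge2$, this is at most $(\kappa-1)\rho$, and (2) completes the proof. ∎

Consider the undirected graph on sets of representatives in which $Z$ and $Z\cup\{a\}$ are adjacent whenever $a\notin Z$ and $Z$ certifies $a$.

**Lemma 6.** For $\kappa$ and $P$ as in Lemma 3, every $\{a\}$ with $a\in\mathcal N_\kappa$ is connected to $\varnothing$ through sets of size at most $P$.

*Proof.* For $\kappa=3$, use the path $\{w\},\{w,a\},\{a\}$ and induction.

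In the other case, write $Z\vdash_pa$ if there is a path from $Z$ to $Z\cup\{a\}$ whose sets consist of $Z$ and at most $p$ further points. This relation is preserved when $Z$ is enlarged. Moreover, $Z\vdash_pb$ and $Z\cup\{b\}\vdash_pa$ imply $Z\vdash_{p+1}a$: add $b$, add $a$, and reverse the first path while holding $a$.

Let $A(a)$ be the smallest set that contains $a$ and is closed under $W$, where $W=\varnothing$ for seeds. Let $A(Z)=\bigcup_{z\in Z}A(z)$. By Lemma 5, each point of $A(Z)$ ends a chain of length at most $N$ that starts in $Z$ and in which every point certifies the next. Halving the chain repeatedly gives $Z\vdash_{p_0}a$ for all $a\in A(Z)$, where $p_0=1+\log_2N$. We claim that
$$|A(a)\setminus A(Z)|<2^j\quad\Longrightarrow\quad Z\vdash_{p_0+jq}a.\tag{3}$$

We have just shown the case $j=0$. For $j\ge1$, assume (3) for $j-1$ and use a second induction along the order of $\mathcal N_\kappa$. Seeds can be added directly. Otherwise, choose $w\in W(a)$ maximizing $|A(w)\setminus A(Z)|$, and add $w$ by the second induction.

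For any other $w'\in W(a)$, the set $A(w')\setminus A(Z\cup\{w\})$ is disjoint from $A(w)\setminus A(Z)$ and no larger than it. Both lie in $A(a)\setminus A(Z)$, so the former has fewer than $2^{j-1}$ elements. By (3) for $j-1$, we can add these $w'$ one at a time, holding at most $q-1+p_0+(j-1)q$ points besides $Z$. We then add $a$ and remove the points of $W(a)\setminus Z$, which $a$ certifies. This proves (3). Now take $Z=\varnothing$ and $j=p_0$. ∎

We can now prove Lemma 3. With probability at least $1-\delta/2$, all estimates are accurate. Since $\theta>\xi$, only safe points then enter $Z$.

There are at most $qN^2<m$ numbers $s_i(z)-\|z-a\|$. Hence, for some $\theta$ in the list, none of them lies in $[\theta-\xi,\theta+\xi]$. For this $\theta\le\varepsilon$, the set $Z$ follows the Markov chain defined by exact tests. This chain is symmetric, has at most $V=(N+1)^P$ states, and traverses each edge used in Lemma 6 with transition probability $1/N$.

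The mean return time of a state is at most $V$. Hence, the mean hitting time of a neighboring state is at most $NV$, and that of any connected state is at most $NV^2$. By Markov's inequality, a maximizer of $f$ on $\mathcal N_\kappa$ enters $Z$ except with probability $\delta/2$. The best guess loses at most $2\xi\le\varepsilon$.

The set $Z$, the counters, and the estimates take $O(P\log N)$ bits, and $T=N^{O(P)}$. ∎

### D. Proof of Lemma 4

*1) Footprint.* A call on a cube of side $2^{-j}$ handles $O((2^{-j}/\zeta)^{d-1})$ entries of $O(\log(1/\zeta))$ bits each. Summing over the recursion stack gives the stated bound. Every pass but the last raises an entry, so a call makes $O(\zeta^{-d})$ passes. Hence, $\log T=O(\log^2(1/\varepsilon))$.

*2) Safety.* Assume that all estimates are accurate. The function $\bar s_i(p)=\sup_{a\in\mathcal A}(s_i(a)-\|p-a\|)$ is a $1$-Lipschitz extension of $s_i$. Every offer preserves $\ell_i\le\bar s_i$. Thus, every representative that passes the test is safe.

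*3) Optimality.* Call the top-level call *final*, and also every call made in the last pass of a final call. Each cube has exactly one final call. During its last pass, the entries at the children's portals are constant. They are therefore also constant during the final calls of all descendants, which defines consistent values $\ell_i^*(p)$.

Let $E$ be the set of representatives measured in the final calls of their cells. It contains all seed representatives. Let $z\in E$, and let $a\ne z$ be a representative with $s_i(z)\ge\varepsilon+\|z-a\|$. We show that $a$ passes the test for constraint $i$ in its final call. This implies $\mathcal N_1\subseteq E$, and the best guess then loses at most $2\zeta\le\varepsilon$.

Let $Q_1\subset\dots\subset Q_h$ be the dyadic cubes that contain the cell of $z$ but not that of $a$. Let $Q_{h+1}\supset\dots\supset Q_{2h}$ be those that contain the cell of $a$ but not that of $z$. Here, $h\le J$. The segment between the two cell centers crosses the boundaries of these cubes in this order. Choose a portal $p_j$ of $Q_j$ within $\sqrt d\,\zeta$ of each crossing. The polygon $z,p_1,\dots,p_{2h},a$ has length
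$$D\le\|z-a\|+2\eta+4J\sqrt d\,\zeta.$$
By the choice of $\zeta$, we have $s_i(z)-D-(2h+2)\zeta\ge0$.

Let $D_j$ be the length of the polygon up to $p_j$. The entry at $p_1$ receives an offer from $z$, and any two consecutive $p_j$ are portals of children of one cube. Since no offer in a last pass changes these entries, induction gives
$$\ell_i^*(p_j)\ge s_i(z)-D_j-(j+2)\zeta\ge0.$$
For $j=2h$, this yields $\ell_i^*(p_{2h})\ge\|p_{2h}-a\|$. ∎

### E. Proof of Theorem 1

#### 1) Upper bounds and the logarithmic lower bound

We have $|f(\pi(a))-f(a)|\le\eta$, and $\bar R_\kappa$ shrinks as $\kappa$ grows. Since $N=\Theta(\varepsilon^{-d})$, all upper bounds follow from Lemmas 2–4.

All lower bounds use exact measurements. For the logarithmic one, let $\mathcal A$ be fine and $S_0=\mathcal A$. Choose $\Omega(\varepsilon^{-d})$ disjoint balls of radius $3\varepsilon$ centered in $\mathcal A$, and let $f$ be a cone of height $3\varepsilon$ on a random one and zero elsewhere. For fixed $\omega$, the run on $f=0$ touches at most $T+1$ balls, including its output. The learner fails for every other ball, so $T+1=\Omega(\varepsilon^{-d})$.

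The three remaining lower bounds share one construction, with the following parameters.

| Case | Range of $\kappa$ | $\mathcal A$ | $K$ | $r$ | $\gamma$ |
|---|---|---|---|---|---|
| I | $\kappa<2$ | any fine set | in $(\kappa,2)$ | $1$ | $(2-K)/3$ |
| II | $\kappa<1+\sqrt2$ | chosen below | in $(\kappa,1+\sqrt2)$ | $\sqrt2$ | $1/3$ |
| III | $\kappa<3$ | chosen below | in $(\kappa,3)$ | $1$ | $1/3$ |

#### 2) Circuits

Let $H$ be a directed acyclic graph with a target vertex $v^*$, in which every vertex has zero or two predecessors. A *labeling* $x$ assigns a label $x_v\in\{1,\dots,k\}$ to every vertex, where $k\ge8$.

Our circuit consists of *nets*, which are trees of wire. Two input nets and one output net meet at a *gate*, and two nets meet end to end at a *joint*. Every net makes a *claim* about $x$. It is *live* if the claim is true and *dead* otherwise. There are four kinds of nets.

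- The *supply* makes the empty claim. We allow it to consist of several pieces.
- For every $v$ and $j$, a *value net* claims $x_v=j$.
- For every $v$ with predecessors $u,w$ and every pair $(j_1,j_2)$, a *feeder* of $v$ claims $(x_u,x_w)=(j_1,j_2)$. It is the output of a gate whose inputs are the two corresponding value nets. If $v$ has no predecessors, its only feeder is the supply.
- For every feeder of $v$ and every $j$, a *link* makes the feeder's claim together with $x_v=j$. One end meets the feeder at a joint. In Case III, the other end meets the value net of $(v,j)$ at a joint. In Cases I and II, it is the second input of a gate, called a *diode*, whose first input is the supply and whose output is that value net.

For every labeling, all gates satisfy:

- **(G1)** If both inputs are live, the output is live.
- **(G2)** If the output is live and an input is dead, that input is the second input of a diode.

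#### 3) Layout

A *drawing* places the wires along edges of $\mathbb Z^d$. At each gate, the first input leaves in direction $-e_1$, the second in direction $e_1$, and the output in an orthogonal direction. Different nets meet only at gates, joints, and *crossings*. A crossing is a lattice point shared by two nets whose claims contradict each other.

The *pyramid* with $\nu$ rows has rows of $\nu,\nu-1,\dots,1$ vertices, and the predecessors of a vertex are the two vertices beneath it.

**Lemma 7.**

1. If $d\ge3$, $k=8$, and $H$ has $\nu$ vertices, there is a drawing with a connected supply in a cube of side $O(\nu^{1/(d-1)})$.
2. If $H$ is the pyramid with $\nu$ rows and $k=8$, there is a planar drawing of side $O(\nu)$.
3. If $H$ is the complete binary tree of height $h$, directed toward its root, and $k=2^h$, there is a planar drawing of side $2^{O(h)}$.

*Proof.* For the first claim, view the circuit as a graph with $O(\nu)$ vertices of degree at most three. Use columns in direction $e_d$ above the points $5y$, $y\in\{1,\dots,m\}^{d-1}$, where $m=O(\nu^{1/(d-1)})$ is a multiple of six. Give each vertex three consecutive columns along $e_1$ and place it at the foot of the middle one. Its half-edges leave in directions $-e_1,e_1,e_d$ and run up these columns.

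Every permutation of $\{1,\dots,m\}^{d-1}$ is a product of $O(m)$ rounds of disjoint transpositions of neighbors [25]. Each round fits in a slab of constant height: of two strands to be exchanged, one steps aside in a second horizontal direction to pass the other. Move the two halves of every edge to neighboring columns in this way and join them.

For the other claims, we draw one tile for each vertex $v$ with predecessors $u,w$. Stack the gates of its $k^2$ feeders on a vertical line. Run the value nets of $u$ upward on the left and those of $w$ on the right, with horizontal branches to their gates. These branches cross only value nets of the same vertex.

The feeder $(j_1,j_2)$ runs upward between the two bundles. It passes each higher gate $(j_1',j_2')$ on the left if $j_1'\ne j_1$, and on the right otherwise. It thus crosses only other feeders of $v$ and value nets that contradict it. Above the gates, place the links side by side, giving each diode its own piece of supply. Collect the results into the value nets of $v$, which cross only one another, also where they branch toward the successors of $v$.

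A source needs only the upper part of this tile. The tile has side polynomial in $k$, and we arrange the tiles as in the usual planar picture of $H$. ∎

#### 4) The instances

Dilate the drawing by $100$. In coordinates centered at a gate, set $r_1=1$, $r_2=r$, $b_1=-e_1$, and $b_2=re_1$. Delete the open segments between the center and the $b_i$. Input $i$ now ends at $b_i$, and the output starts at the center. For $i=1,2$, define
$$\varphi_i(a)=Kr_i-\|a-b_i\|,\qquad\psi_i(a)=\varphi_i(b_{3-i})-\|a-b_{3-i}\|\le\varphi_i(a).$$
We say that $\varphi_i$ is *on* if input $i$ or the output of its gate is live. For a labeling $x$, let $s_i(a)$ be the maximum of

- the constant $-1$,
- the wire term $\gamma-\operatorname{dist}(a,\text{live wires})$,
- the $\psi_i(a)$ of all gates, and
- the $\varphi_i(a)$ that are on.

Set $s_i=s_1$ for $i>2$. On each value net of $v^*$, mark the midpoint of a dilated lattice edge, and let $f(a)=\max\{0,\gamma-\operatorname{dist}(a,\text{marks})\}$. All these functions are $1$-Lipschitz, and $f$ does not depend on $x$.

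Let $\varepsilon_0=\min\{\gamma,K-\kappa\}/4$. Scaling lengths and function values by $\varepsilon/\varepsilon_0$ turns accuracy $\varepsilon_0$ into $\varepsilon$. Hence, drawings of side $c/\varepsilon$ fit into the unit cube for some constant $c>0$. The scaled margins are $O(\varepsilon)$, and we realize them by taking $g_i$ to be $c_i+s_i$ times a fixed unit vector. We continue in unscaled units, with $\eta_0=\varepsilon_0/7$.

In Case I, every wire point $y$ has a point $\tilde y\in\mathcal A$ within $\eta_0$. In Cases II and III, let $\mathcal A$ be a finite subset of the wires with this property. Take one such $\tilde y$ as a seed for each piece of supply.

If $y,y'$ lie on live wires and $\|y-y'\|\le\eta_0$, then
$$s_i(\tilde y)\ge\gamma-\eta_0\ge2\varepsilon_0+\kappa\|\tilde y-\tilde y'\|.$$
If both inputs of a gate are live, then
$$s_i(\tilde b_i)\ge Kr_i-\eta_0\ge2\varepsilon_0+\kappa(r_i+2\eta_0).$$
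Thus, $\bar R_\kappa$ spreads along live wires and through such gates. By induction over $H$, it reaches the live mark. Since $\gamma-\eta_0>2\varepsilon_0$, a successful output is safe and lies within $\gamma$ of a mark.

The next lemma says that a safe experiment requires correct labels and reveals little else.

**Lemma 8.** Every $a\in\mathcal A$ can be assigned at most two nets, its *owners*, independently of $x$. If there are two, their claims contradict each other. If $a$ is safe, an owner $X$ is live, and the measurement at $a$ is determined by $a$, $X$, and the labels on a set $V(a,X)$. This set is empty, except that it may be

1. $\{v\}$, if $X$ is a feeder of $v$, or
2. in Case III, the set of predecessors of $v$, if $X$ is a value net of $v$.

*Proof.* At distance more than $10$ from a gate, its $\varphi_i$ and $\psi_i$ are negative. Away from the gates, a safe point therefore lies within $\gamma$ of a live wire, and its margins equal the wire term. If only one net is that close, it is the owner. Near a crossing, both nets are owners. Near a joint, the owner is the net $X$ other than the link. It is live whenever the link is, and given that it is live, the stated set $V(a,X)$ determines whether the link is live.

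Now let $a$ be within distance $10$ of a gate. Its three arms are at distance at least $1>2\gamma$ from each other.

*Case I.* All $\psi_i$ are negative because $K<2$. Input $i$ owns the points within $\gamma$ of it, where $\varphi_{3-i}\le K-2+\gamma<0$. The output owns the points within $\gamma$ of it and the lens $\{\varphi_1\ge0,\varphi_2\ge0\}$. These three regions are disjoint.

A safe point that is not within $\gamma$ of a live arm lies in the lens, with both $\varphi_i$ on. The output is then live by (G1). So the owner $X$ of a safe point is always live, and every $\varphi_i$ that is nonnegative there is on. Therefore, $s_i(a)=\max\{\gamma-\operatorname{dist}(a,X),\varphi_i(a)\}$.

*Cases II and III.* The point $a$ lies on an arm, which we make its owner. Since $(K-1)r<2$ and $K<3$, we have $\varphi_i(b_{3-i})<1$. Hence, $\psi_i$ is negative on the output and on input $i$. On input $3-i$, it equals $\varphi_i$ by collinearity. If the owner is live, it follows that $s_i(a)=\max\{\gamma,\varphi_i(a)\}$ for both $i$, whatever the other arms do.

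Suppose that the owner is dead. If it is the output, some input $i$ is dead by (G1), so $\varphi_i$ is off and $s_i(a)<0$. If it is input $i$ and the output is dead, then again $s_i(a)<0$. By (G2), the only other possibility is the second input of a diode in Case II. There, $\varphi_1(a)\le K-1-\sqrt2<0$, so $s_1(a)<0$. ∎

#### 5) From learners to pebblings

A *pebbling* is a sequence of vertex sets of $H$ that starts with $\varnothing$ and ends with a set containing $v^*$. Each step consists of at most one placement, followed by arbitrary removals. A placement adds a vertex whose predecessors are all in the set. In Case III, it may instead add the predecessors of a vertex in the set.

**Lemma 9.** If every pebbling contains a set of size at least $p$, every $\kappa$-reliable learner for these instances has footprint at least $p\log_2(k/2)-2$.

*Proof.* Draw $x$ uniformly and fix $\omega$ so that the learner succeeds with probability at least $1/2$. Regard its output as one last experiment.

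For a fixed iteration $n$ and a fixed state, define a *simulation* that starts the learner there. At an experiment $a$, it aborts if no owner is live. Otherwise, it *exposes* the labels in the claim of the live owner $X$ and those on $V(a,X)$. It then supplies the measurement that Lemma 8 prescribes for safe $a$, or a fixed value if $a$ cannot be safe. A vertex is *guessed* if it occurs in the claim of $X$ and was not exposed at an earlier step of this simulation.

Each history without an abort is equivalent to fixing the exposed labels, because two owners cannot both be live. Given the history, the other labels are therefore independent and uniform.

Consider the quantity that equals $(k/2)^G$ after $G$ guesses and zero after an abort. If the exposed labels imply an owner's claim, the next step leaves it unchanged. Otherwise, each owner that can still be live involves some number $g\ge1$ of unexposed labels. It contributes $k^{-g}(k/2)^g\le1/2$ to the expected factor by which the quantity changes. The quantity is thus a supermartingale, and
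$$\mathbb P[\text{no abort and at least }G\text{ guesses}]\le(2/k)^G.\tag{4}$$

Now consider a successful run. Let $\Pi_n$ be the set of vertices guessed by the simulation that starts at iteration $n$ in the actual state. This simulation agrees with the rest of the run and does not abort. Let $U_n$ be the vertices in the live owner's claim at iteration $n$, and let $V_n$ be the corresponding set $V(a,X)$. By definition,
$$U_n\subseteq\Pi_n,\qquad\Pi_{n+1}\subseteq\Pi_n\cup V_n.$$
By Lemma 8, these are legal steps. The output is owned by a value net of $v^*$, so the last set contains $v^*$. Hence, either $\Pi_1\ne\varnothing$ or some $\Pi_n$ has size at least $p$.

Applying (4) to the initial state, and then to all pairs of an iteration and a state, gives
$$\tfrac12\le\tfrac2k+(T+1)\,2^B\,(2/k)^p.$$
Since $2/k\le1/4$, the claim follows. ∎

#### 6) Choice of the graph

In Cases I and II, our pebblings are those of the standard pebble game, up to one pebble. Take $k=8$.

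For $d=2$, we use that pebbling the top of the pyramid with $\nu$ rows requires at least $\nu$ pebbles [11]. Lemma 7 allows $\nu=\Theta(1/\varepsilon)$, so the footprint is $\Omega(1/\varepsilon)$.

For $d\ge3$, we use that for all large $\nu$ there is a directed acyclic graph with at most $\nu$ vertices and in-degree at most two in which some vertex requires $\Omega(\nu/\log\nu)$ pebbles [12]. Giving each vertex of in-degree one a new source as a second predecessor at most doubles the size and does not make pebbling easier. Lemma 7 allows $\nu=\Theta(\varepsilon^{1-d})$ with a single seed, so the footprint is $\Omega(\varepsilon^{1-d}/\log(1/\varepsilon))$.

In Case III, let $H$ be the complete binary tree of height $h$ with root $v^*$, and let $k=2^h$. Lemma 7 allows $h=\Theta(\log(1/\varepsilon))$. In any pebbling, consider the first step after which every path from a leaf to the root contains a pebble. Some such path was empty before this step.

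The placement that blocks this path cannot rely on a pebbled parent or on two pebbled children, since one of those would already lie on the path. It therefore adds only the leaf of the path. All paths from other leaves were thus blocked before, so each of the $h$ subtrees hanging off the empty path contained a pebble. Lemma 9 gives a footprint of at least $h(h-1)-2=\Omega(\log^2(1/\varepsilon))$. ∎
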